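# Approximating Variational Problems Beyond Convexity: The Quasiconvex Envelope Is Computable

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex variational problems lower their energy by forming microstructure, and the limiting energy is described by the quasiconvex envelope of the integrand. Finite elements approach this energy from above. However, existing error bounds require prior knowledge of the microstructure, and we know of no earlier algorithm that computes the envelope of a general integrand to a prescribed accuracy. We give such an algorithm. For every coercive energy $\mathcal E(u)=\int_\Omega L(x,u,\nabla u)\,dx$ with standard growth and a locally Lipschitz integrand, we show that the finite element minimum on a mesh of size $1/N$ is within $C(\log N)^{-\alpha}$ of the infimum. Here $u$ is vector valued, and no form of convexity is assumed. An explicit example shows that a power of $\log N$ is the best possible rate. We also obtain a band-limited test for quasiconvexity, and show that the set of effective conductivities of multiphase composites is computable. The proof adapts the method of Marwah, Lipton, Lu and Risteski for convex energies: we unroll an iteration in $H^1$, bound the number of steps, and show that each step multiplies the Fourier bandwidth by a fixed factor.

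## 1 Introduction

Models of shape memory alloys, optimal design and composite materials lead to energies that are not convex in the gradient of a vector-valued unknown (Ball and James, 1987; Kohn and Strang, 1986; Milton, 2002). Their infimum is often not attained, because minimizing sequences oscillate on finer and finer scales. The macroscopic energy is then obtained by replacing the integrand with its *quasiconvex envelope* (Morrey, 1952; Dacorogna, 2008).

This envelope is known explicitly only in special cases. Quasiconvexity is an inequality over all test functions, and finding ways to verify it is a long-standing problem (see Ball, 2002). Any particular microstructure gives an upper bound on the envelope. But a numerical search has no stopping rule, since a much better microstructure might exist just below the mesh size. This raises a representational question:

*How complex must a function be to come within $\epsilon$ of the infimum of a nonconvex energy?*

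For uniformly convex energies, Marwah et al. (2023) bound the complexity of approximate minimizers without using regularity theory. They unroll a descent method in $H_0^1$ and show that each step multiplies the Fourier bandwidth by a fixed factor. A bound on the number of steps then bounds the complexity of the last iterate. This approach is well suited to microstructure, where there may be no minimizer whose regularity could be studied. The obstacle is that their bound on the number of steps comes from strong convexity.

We remove this obstacle and show that *resolution $\exp(\mathrm{poly}(1/\epsilon))$ always suffices, and is sometimes necessary*. Our iteration consists of band-limited proximal steps, chosen by dynamic programming. In place of strong convexity we use the fact that a function which passes Morrey's test on band-limited functions is almost quasiconvex.

## 2 Overview of Results

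Let $\Omega=(0,1)^d$, let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $\mathbb M=\mathbb R^{m\times d}$ carry the Frobenius norm.

**Definition 1 (Energy functional).** Fix $1<p<\infty$ and $0<\lambda\le\Lambda$. For $u\in W_0^{1,p}(\Omega;\mathbb R^m)$, set
$$\mathcal E(u)=\int_\Omega L(x,u(x),\nabla u(x))\,dx,$$
where $L$ is continuous and
$$\lambda|A|^p-\Lambda(1+|y|)\le L(x,y,A)\le\Lambda(1+|y|^p+|A|^p).$$

A continuous function $f:\mathbb M\to\mathbb R$ is *quasiconvex* if
$$\int_{\mathbb T}f(A+\nabla\phi)\,dx\ge f(A)\tag{1}$$
for all $A\in\mathbb M$ and all smooth $\phi:\mathbb T\to\mathbb R^m$. The envelope $Qf$ is the largest quasiconvex function below $f$. Under the growth bounds above, Dacorogna's formula (Dacorogna, 2008) states that
$$Qf(A)=\inf_{u\in W_0^{1,p}}\int_\Omega f(A+\nabla u)\,dx.\tag{2}$$
Computing $Qf(A)$ is therefore a special case of computing $\inf\mathcal E$.

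**Theorem 1 (Informal).** *If $L$ is locally Lipschitz, then $\inf\mathcal E$ is reached to accuracy $\epsilon$ on a mesh of size $\exp(-\epsilon^{-O(1)})$. Hence $\inf\mathcal E$ and $Qf$ are computable. For some integrands, a mesh of size $\exp(-\epsilon^{-\Omega(1)})$ is necessary.*

Section 5 contains the formal statements.

## 3 Related Work

The usual substitutes for $Qf$ are the polyconvex envelope, which is a lower bound, and the rank-one convex envelope, which is an upper bound. Both have numerical methods with error analyses (Bartels, 2005; Dolzmann and Walkington, 2000). Neither equals $Qf$ in general. For $m\ge3$ and $d\ge2$, rank-one convexity does not imply quasiconvexity (Šverák, 1992), and no local condition characterizes quasiconvexity (Kristensen, 1999). Kinderlehrer and Pedregal (1991) characterize the limiting distributions of gradients, but do so in terms of all quasiconvex functions.

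Finite element rates are known when a good microstructure can be written down. Laminates of finite order give algebraic rates (Chipot et al., 1995; Luskin, 1996). The Tartar square needs laminates of infinite order. For it, Winter (1997) and Chipot (1999) obtain upper bounds of the form $\exp(-c\sqrt{\log N})$, and Rüland and Tribuzio (2022) prove a nearly matching lower bound in the model with surface energy. Our upper bound needs no information about the microstructure, and our example converges more slowly than the Tartar square.

The method is closest to that of Marwah et al. (2023), from whom we take the two-part structure of the proof and the tracking of bandwidth. We do not use their theorems. Several other ingredients have precedents:

- Iterated relaxation is a band-limited version of the lamination scheme of Kohn and Strang (1986).
- Treating separated frequency bands as martingale increments goes back at least to Bourgain (1983).
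- Mollifying a value function to obtain a rate is a device of Krylov (2000).
- Braverman and Schneider (2016) prove that information complexity is computable by bounding a number of rounds, which is analogous to bounding a number of laminations.
- Our lower bound combines the separately convex functions of Tartar (1993), the Haar decomposition of Müller (1999), and the round lower bound for the AND function of Braverman et al. (2013).

In the literature known to us, there is no convergence rate for (2) that is valid for general integrands.

## 4 Notation and Definitions

We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|$ for the $L^2$ norm. We identify $\mathbb T$ with $[0,1)^d$. Constants $C,c>0$ may change from line to line and depend only on $d$ and $m$. In statements about $\mathcal E$ or about composites, they may also depend on $p,\lambda,\Lambda$ and the number of phases.

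Let $X_N$ be the space of continuous, piecewise affine maps $\Omega\to\mathbb R^m$ that vanish on $\partial\Omega$, on the standard triangulation of mesh size $1/N$.

For $r\ge2$, fix a cutoff $\chi_r\in C_c^\infty(\Omega;[0,1])$ that equals $1$ on $[1/r,1-1/r]^d$ and satisfies $|\nabla^j\chi_r|\le Cr^j$ for $j=1,2$. It differs from $1$ on a set of measure at most $2d/r$.

### 4.1 Band-Limited Functions and Distributions

**Definition 2.** The space $\Gamma_W$ consists of the trigonometric polynomials $\mathbb T\to\mathbb R^m$ whose frequencies $\omega\in\mathbb Z^d$ satisfy $|\omega|_\infty\le W$. The orthogonal projection onto $\Gamma_W$ is $P_W$.

Plancherel's theorem gives
$$\begin{aligned}
\|\nabla^2u\|&\le CW\|\nabla u\|&&\text{if }u\in\Gamma_W,\\
\|u\|&\le\|\nabla u\|/W&&\text{if }\hat u(\omega)=0\text{ for }|\omega|_\infty<W,\\
\|\nabla(u-P_Wu)\|&\le\|\nabla^2u\|/W&&\text{if }u\in H^2.
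\end{aligned}\tag{3}$$

**Definition 3.** On a Euclidean space, let $\mathcal L$ be the set of $1$-Lipschitz functions with values in $[0,1]$. For probability measures $\mu$ and $\nu$, set
$$\mathrm{BL}(\mu,\nu)=\sup_{g\in\mathcal L}\Big(\int g\,d\mu-\int g\,d\nu\Big).$$
For a field $V$, we write $[V]$ for the law of $V(x)$ and $[x,V]$ for the law of $(x,V(x))$, where $x$ is uniform in $[0,1)^d$.

This is a metric, and $\mathrm{BL}([V],[V'])\le\|V-V'\|_1$.

## 5 Main Result

The only hypothesis beyond Definition 1 is a quantitative form of continuity.

**Assumption 1.** For all $z=(x,y,A)$ and $z'=(x',y',A')$,
$$|L(z)-L(z')|\le\Lambda(1+|z|+|z'|)^p|z-z'|.$$

This covers, for example, the multi-well energies $\operatorname{dist}(A,K)^p$ with $K$ compact.

**Theorem 2 (Main Result).** *There are $C,\alpha>0$, depending only on $d,m,p,\lambda,\Lambda$, such that under Assumption 1, for all $N\ge2$,*
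$$0\le\min_{X_N}\mathcal E-\inf_{W_0^{1,p}}\mathcal E\le C(\log N)^{-\alpha}.$$
*Consequently, for each choice of these parameters there is an algorithm which, given $\epsilon>0$ and access to approximate values of $L$, outputs $\inf\mathcal E$ to within $\epsilon$. By (2), this includes the computation of $Qf(A)$.*

Theorem 2 follows from a statement that involves no energy: the distribution of any gradient field can be reproduced with bounded bandwidth.

**Theorem 3 (Compression).** *Let $u\in H^1(\mathbb T;\mathbb R^m)$ satisfy $\|\nabla u\|\le1$, and let $0<\epsilon\le1/2$. There is $v\in\Gamma_W$, with $\log W\le C\epsilon^{-7}\log(1/\epsilon)$, such that*
$$\|\nabla v\|\le C,\qquad\|v-u\|\le\epsilon,\qquad\mathrm{BL}([x,\nabla v],[x,\nabla u])\le\epsilon.$$

The next theorem is our substitute for strong convexity.

**Theorem 4 (Band-limited test for quasiconvexity).** *Let $G\in C^2(\mathbb M)$ have Hessian bounded by $\beta$ in operator norm. Let $n\ge2$ be an integer and put $k=n^{4n}$. If $G$ satisfies (1) for all $A$ and all $\phi\in\Gamma_k$, then $G+\frac{C\beta}{n}|\cdot|^2$ is quasiconvex.*

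The logarithm in Theorem 2 cannot be avoided.

**Theorem 5 (Lower bound).** *There are a compact semialgebraic set $K\subset\mathbb R^{3\times2}$ and a matrix $A_0$ with the following property. For every $p>1$, the energy $\mathcal E(u)=\int_\Omega\operatorname{dist}(A_0+\nabla u,K)^p$ has infimum $0$, while*
$$\min_{X_N}\mathcal E\ge c(\log N)^{-3p}\quad\text{for all large }N.$$

Finally, consider composites. Let $a_1,\dots,a_q$ be symmetric $d\times d$ matrices with eigenvalues in $[\lambda,\Lambda]$. A *microstructure* is a measurable map $\tau:\mathbb T\to\{e_1,\dots,e_q\}\subset\mathbb R^q$, and its conductivity is $a_\tau=\sum_i\tau_ia_i$. Let $E_\tau$ be the matrix field with mean $I$ and curl-free columns for which $a_\tau E_\tau$ has divergence-free columns. The effective conductivity is the symmetric matrix $a^*(\tau)=\int a_\tau E_\tau$.

The *G-closure* $\mathcal G$ is the closure of the set of pairs $(\int\tau,a^*(\tau))$. Let $\mathcal G_N$ be the finite subset given by microstructures that are constant on the grid cubes of side $1/N$.

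**Corollary 1.** *For some $\alpha>0$ depending only on $d,\lambda,\Lambda$, the Hausdorff distance between $\mathcal G_N$ and $\mathcal G$ is at most $C(\log N)^{-\alpha}$. In particular, $\mathcal G$ is computable.*

*Remark 1:* The algorithm in Theorem 2 is an exhaustive search, with cost doubly exponential in a power of $1/\epsilon$. It settles computability but is not a practical method.

*Remark 2:* By Cauchy–Schwarz, the function $v-\int v$ in Theorem 3 has spectral Barron norm at most $CW^{d/2}$. This is $\exp(\mathrm{poly}(1/\epsilon))$, as in the nonlinear bound of Marwah et al. (2023). Unlike that work, we claim no polynomial dependence on $d$.

*Remark 3:* Theorems 2 and 5 show that the worst-case resolution is $\exp(\epsilon^{-\Theta(1)})$. The exponents in the two bounds do not match.

## 6 Proof of Main Result

In this section and in Appendices A.2–B.4, $\epsilon$ is sufficiently small and $1/\epsilon$ is an integer. Put
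$$n=\epsilon^{-2},\qquad k=n^{4n},\qquad T=\epsilon^{-5}.$$
Given $g\in\mathcal L$ on $\mathbb M$, define $g_0=g$ and
$$g_{t+1}(A)=\min_{\phi\in\Gamma_k}\int_{\mathbb T}\Big(g_t(A+\nabla\phi)+\epsilon|\nabla\phi|^2\Big)\,dx.\tag{4}$$
This is a proximal step in $H^1$ with a band-limited increment. The minimum exists because the problem is finite-dimensional and coercive modulo constants. By induction, $g_t\in\mathcal L$ and $g_{t+1}\le g_t$.

The argument has two parts.

1. After $T$ steps, the iteration does as well as any microstructure of bounded $H^1$ norm, up to $C\epsilon$. This holds however many scales the microstructure uses.
2. The $T$ steps can be realized by functions $u_0,\dots,u_T$ whose bandwidth grows by a fixed factor at each step.

### 6.1 Convergence Rate of Sequence

The average of the iterates satisfies (1) on $\Gamma_k$ with an error of $\epsilon\|\nabla\phi\|^2+1/T$. The term $1/T$ is a problem, since a competitor may collect it on arbitrarily many scales. We remove it by adding up random translates of a test function. This amplifies the effect of the test function and leaves its bandwidth unchanged.

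**Lemma 1.** *There is a smooth function $G$, with Hessian bounded by $C/\epsilon$, such that $g_T-\epsilon\le G\le g+\epsilon$ and*
$$\int G(A+\nabla\phi)\ge G(A)-C\epsilon\|\nabla\phi\|^2\qquad\text{for all }A\in\mathbb M,\ \phi\in\Gamma_k.$$

An error proportional to $\|\nabla\phi\|^2$ can be summed over frequency bands by orthogonality. This is the mechanism behind Theorem 4, which then gives the convergence rate.

**Lemma 2.** *If $\varphi\in H^1(\mathbb T;\mathbb R^m)$ and $\|\nabla\varphi\|\le1$, then $g_T(0)\le\int g(\nabla\varphi)+C\epsilon$.*

Theorem 4 and both lemmas are proved in Appendix A.

### 6.2 Bounding the Bandwidth

The best increment in (4) depends on the current gradient, so it varies in space. The next lemma combines different increments into one function. Let $\mathcal Q_S$ be the partition of $\mathbb T$ into cubes $Q=x_Q+[0,1/S)^d$.

**Lemma 3 (Patching).** *Let $S,W\ge1$ and $r\ge2$ be integers. For $Q\in\mathcal Q_S$ let $\phi_Q\in\Gamma_W$, and put $\sigma^2=S^{-d}\sum_Q\|\nabla\phi_Q\|^2$. Define $V(x)=(\nabla\phi_Q)(rSx)$ for $x\in Q$. Then there is $\psi\in\Gamma_{r^2SW}$ with*
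$$\|\nabla\psi-V\|\le C\sigma r^{-1/2},\qquad\|\psi\|\le\sigma/r.$$

On each cube $Q$, the field $V$ has mean zero and law exactly $[\nabla\phi_Q]$. Applying the lemma $T$ times unrolls the iteration.

**Lemma 4 (Unrolling).** *Let $W_*=(k\epsilon^{-39})^T$. There is $u_T\in\Gamma_{W_*}$ with*
$$\int\big(g(\nabla u_T)+\epsilon|\nabla u_T|^2\big)\le g_T(0)+C\epsilon.$$

Note that $\log W_*\le C\epsilon^{-7}\log(1/\epsilon)$. The function $u_T$ depends on $g$, and a minimax argument removes this dependence.

**Lemma 5.** *There is an integer $W_{**}$, with $\log W_{**}\le C\epsilon^{-7}\log(1/\epsilon)$, such that for every $\varphi\in H^1(\mathbb T;\mathbb R^m)$ some $\psi\in\Gamma_{W_{**}}$ satisfies*
$$\|\nabla\psi\|\le C(1+\|\nabla\varphi\|),\qquad\mathrm{BL}([\nabla\psi],[\nabla\varphi])\le C\epsilon(1+\|\nabla\varphi\|).$$

Theorem 3 follows by keeping the low frequencies of $u$ and applying Lemma 5 to the high frequencies, one cube at a time. These proofs are in Appendix B. Appendix C deduces Theorem 2 and Corollary 1, and Appendix D proves Theorem 5.

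## 7 Conclusion and Future Work

Unrolling an iteration bounds the complexity of approximate minimizers even when the energy is nonconvex and has no minimizer. This gives a general finite element rate and makes quasiconvex envelopes and G-closures computable.

Several questions remain. We do not know the sharp exponent in Theorem 3, or whether $Qf$ can be computed in singly exponential time. Theorem 4 verifies quasiconvexity only up to an arbitrarily small quadratic term. It does not decide exact quasiconvexity, and it does not address Morrey's problem for $2\times2$ matrices.

## A Proofs from Section 6.1: Convergence Rate of Sequence

### A.1 Proof of Theorem 4

Put $r=n^2$, so that $k=r^{2n}$. Define
$$\mathcal D(A,B)=G(A+B)-G(A)-DG(A)\cdot B.$$
The Hessian bound gives $|\mathcal D(A,B)|\le\beta|B|^2/2$ and
$$\begin{aligned}
|\mathcal D(A,B)-\mathcal D(A,B')|&\le\beta(|B|+|B'|)\,|B-B'|,\\
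|\mathcal D(A,B)-\mathcal D(A',B)|&\le2\beta|B|\,|A-A'|.
\end{aligned}\tag{5}$$
Periodic gradients have mean zero, so the hypothesis says that $\int\mathcal D(A,\nabla\phi)\ge0$ for $\phi\in\Gamma_k$. For an arbitrary smooth periodic $\phi$, comparison with $P_k\phi$ through (3) and (5) gives
$$\int\mathcal D(A,\nabla\phi)\ge-\frac{2\beta}{k}\|\nabla\phi\|\,\|\nabla^2\phi\|.\tag{6}$$

**Step 1: one frequency band.** Let $W\ge1$, let $M:\mathbb T\to\mathbb M$ be smooth, and let $\varphi$ have its frequencies in $r^2W\le|\omega|_\infty\le kW$. Put $\sigma=\|\nabla\varphi\|$ and $\mu=\|\nabla M\|/W$. We claim that
$$\int\big(G(M+\nabla\varphi)-G(M)\big)\ge-\frac{C\beta}{n}(\sigma^2+\mu^2).\tag{7}$$

By (3), $\|\varphi\|\le\sigma/(r^2W)$. Integration by parts then bounds the linear term:
$$\Big|\int DG(M)\cdot\nabla\varphi\Big|\le C\beta\|\nabla M\|\,\|\varphi\|\le C\beta\mu\sigma/r^2.$$

For the remaining term, put $\ell=1/(rW)$. Translation invariance gives
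$$\int\mathcal D(M,\nabla\varphi)=\int_{\mathbb T}\int_\Omega\mathcal D\big(M(z+\ell y),\nabla\varphi(z+\ell y)\big)\,dy\,dz.$$
Define $\phi_z(y)=\chi_r(y)\,\ell^{-1}\varphi(z+\ell y)$. It has compact support in $\Omega$, so it extends to a smooth periodic function of $y$. Integrating first in $z$, we obtain the following bounds in $L^2(dz\,dy)$:
$$\begin{aligned}
\|M(z+\ell y)-M(z)\|&\le C\ell\|\nabla M\|=C\mu/r,\\
\|\nabla\phi_z(y)-\nabla\varphi(z+\ell y)\|&\le Cr^{-1/2}\big(\sigma+r\ell^{-1}\|\varphi\|\big)\le C\sigma/n,\\
\|\nabla^2\phi_z(y)\|&\le C\big(\ell kW\sigma+r\sigma+r^2\ell^{-1}\|\varphi\|\big)\le Ck\sigma/r.
\end{aligned}$$

By (5) and the first two bounds, replacing the integrand by $\mathcal D(M(z),\nabla\phi_z(y))$ changes the double integral by at most $C\beta(\mu\sigma/r+\sigma^2/n)$. By (6), Cauchy–Schwarz in $z$ and the last two bounds, the new double integral is at least $-C\beta\sigma^2/r$. This proves (7).

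**Step 2: functions with spectral gaps.** For $i\ge0$, call $\{r^{2i}\le|\omega|_\infty<r^{2i+2}\}$ the $i$th shell. Call a trigonometric polynomial *gapped* if, for some $i_0\in\{0,\dots,n-1\}$, it has no frequency in any shell with $i\equiv i_0\pmod n$.

Let $\varphi$ be gapped and put $W_j=r^{2i_0}k^j$. Then $\varphi=\varphi_{-1}+\sum_{j\ge0}\varphi_j$ is a finite sum in which:

- $\varphi_{-1}$ has frequencies $|\omega|_\infty<W_0\le k$;
- $\varphi_j$ has frequencies $r^2W_j\le|\omega|_\infty<kW_j$ for $j\ge0$.

Let $M_j=A+\sum_{i<j}\nabla\varphi_i$ for $j\ge0$. Its frequencies are below $W_j$, so
$$\sum_{j\ge0}\frac{\|\nabla M_j\|^2}{W_j^2}\le C\sum_\omega|\widehat{\nabla\varphi}(\omega)|^2\sum_{j:\,W_j>|\omega|_\infty}\frac{|\omega|_\infty^2}{W_j^2}\le C\|\nabla\varphi\|^2.$$
The hypothesis gives $\int G(M_0)\ge G(A)$. Apply (7) to each triple $(W_j,M_j,\varphi_j)$ and sum. Since the bands are orthogonal,
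$$\int\mathcal D(A,\nabla\varphi)\ge-\frac{C_1\beta}{n}\|\nabla\varphi\|^2\qquad\text{for all gapped }\varphi.\tag{8}$$

**Step 3: general functions.** Let $\eta$ be the supremum of $-\int\mathcal D(A,\nabla\varphi)/\|\nabla\varphi\|^2$ over all $A$ and all nonconstant trigonometric polynomials $\varphi$. Then $\eta\le\beta/2$. By density, it suffices to prove $\eta\le C\beta/n$, so we may assume $\eta>C_1\beta/n$.

The functional $\mathcal F_A(\varphi)=\int\mathcal D(A,\nabla\varphi)+\eta\|\nabla\varphi\|^2$ is nonnegative. The Hessian bound therefore gives
$$\mathcal F_A(\varphi-w)\le\mathcal F_A(\varphi-w)+\mathcal F_A(\varphi+w)\le2\mathcal F_A(\varphi)+2\beta\|\nabla w\|^2.$$
Let $w$ be the part of $\varphi$ in whichever residue class of shells carries the least energy. Then $\|\nabla w\|^2\le\|\nabla\varphi\|^2/n$, the function $\varphi-w$ is gapped, and $\|\nabla(\varphi-w)\|^2\ge\|\nabla\varphi\|^2/2$. By (8),
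$$\frac12\Big(\eta-\frac{C_1\beta}{n}\Big)\le\frac{2\mathcal F_A(\varphi)}{\|\nabla\varphi\|^2}+\frac{2\beta}{n}.$$
By the definition of $\eta$, the first term on the right has infimum zero over $A$ and $\varphi$. Hence $\eta\le(C_1+4)\beta/n$. ∎

### A.2 Proof of Lemma 1

Let $\bar g=\frac1T\sum_{t=0}^{T-1}g_t$. Then $\bar g\in\mathcal L$ and $g_T\le\bar g\le g$. For $\phi\in\Gamma_k$, averaging (4) over $t$ gives
$$\int\bar g(A+\nabla\phi)+\epsilon\|\nabla\phi\|^2\ge\frac1T\sum_{t=1}^Tg_t(A)\ge\bar g(A)-\epsilon^5.$$
Let $G$ be the convolution of $\bar g$ with a standard nonnegative mollifier of radius $\epsilon$ on $\mathbb M$. Then $|G-\bar g|\le\epsilon$, and $|D^jG|\le C\epsilon^{1-j}$ for $1\le j\le4$. Convolution preserves the last inequality, so
$$\int G(A+\nabla\phi)+\epsilon\|\nabla\phi\|^2\ge G(A)-\epsilon^5\qquad\text{for }\phi\in\Gamma_k.\tag{9}$$

Fix $\phi\in\Gamma_k$ with $\sigma=\|\nabla\phi\|>0$, and put $H(A)=\int G(A+\nabla\phi)-G(A)$. Since $\int\nabla\phi=0$, Taylor's theorem applied to $D^2G$ gives $|D^2H|\le C\sigma^2\epsilon^{-3}$.

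Let $z_1,z_2,\dots$ be independent and uniform on $\mathbb T$, and put $Z_j=\sum_{i\le j}\nabla\phi(z_i)$. Then $\mathbb EZ_j=0$ and $\mathbb E|Z_j|^2=j\sigma^2$. The random function $\sum_{i\le J}\phi(\cdot+z_i)$ lies in $\Gamma_k$, and its gradient at each point has the law of $Z_J$. Applying (9) to this function and taking expectations gives
$$\mathbb EG(A+Z_J)-G(A)\ge-\epsilon J\sigma^2-\epsilon^5.$$
On the other hand, telescoping and Taylor's theorem for $H$ give
$$\mathbb EG(A+Z_J)-G(A)=\sum_{j=0}^{J-1}\mathbb EH(A+Z_j)\le JH(A)+CJ(J-1)\sigma^4\epsilon^{-3}.$$
Choose $J=\lceil\epsilon^4/\sigma^2\rceil$, so that $(J-1)\sigma^2\le\epsilon^4\le J\sigma^2$. Combining the two displays and dividing by $J$ gives $H(A)\ge-C\epsilon\sigma^2$. ∎

### A.3 Proof of Lemma 2

We have $\int|A+\nabla\phi|^2=|A|^2+\|\nabla\phi\|^2$. So by Lemma 1, the function $G+C\epsilon|\cdot|^2$ satisfies (1) on $\Gamma_k$. Apply Theorem 4 with $\beta\le C/\epsilon$ and $n=\epsilon^{-2}$. It shows that $G+C'\epsilon|\cdot|^2$ is quasiconvex. By density, (1) extends to test functions in $H^1$. Hence
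$$g_T(0)-\epsilon\le G(0)\le\int G(\nabla\varphi)+C'\epsilon\le\int g(\nabla\varphi)+(C'+1)\epsilon.\qquad∎$$

## B Proofs for Section 6.2: Bounding the Bandwidth

### B.1 Proof of Lemma 3

Normalize each $\phi_Q$ to have mean zero, so that $\|\phi_Q\|\le\|\nabla\phi_Q\|$. Define a smooth periodic function by
$$\tilde\psi(x)=\chi_r\big(S(x-x_Q)\big)\,\frac{\phi_Q(rSx)}{rS}\qquad\text{for }x\in Q.$$
Each cube $Q$ consists of $r^d$ period cells of $\phi_Q(rS\,\cdot)$. The cutoff differs from $1$ only in the cells that touch $\partial Q$, which form a fraction at most $2d/r$. In those cells,
$$|\nabla\tilde\psi-V|\le C\big(|\nabla\phi_Q|+|\phi_Q|\big)(rSx).$$
Thus $\|\nabla\tilde\psi-V\|\le C\sigma r^{-1/2}$. We also have $\|\tilde\psi\|\le\sigma/r$ and, by (3), $\|\nabla^2\tilde\psi\|\le CrSW\sigma$. Set $\psi=P_{r^2SW}\tilde\psi$. By (3), this changes the gradient by at most $C\sigma/r$ in $L^2$. ∎

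### B.2 Proof of Lemma 4

Put $r=\epsilon^{-13}$ and $W_t=(kr^3)^t$. For a matrix field $F$, let
$$\mathcal J_s(F)=\int\big(g_s(F)+\epsilon|F|^2\big).$$
On $L^2$ balls of radius $O(\epsilon^{-1/2})$, these functionals are $O(1)$-Lipschitz. We construct $u_t\in\Gamma_{W_t}$, starting from $u_0=0$, such that
$$\mathcal J_{T-t-1}(\nabla u_{t+1})\le\mathcal J_{T-t}(\nabla u_t)+C\epsilon^6.\tag{10}$$
This proves the lemma, because $\mathcal J_T(0)=g_T(0)$ and $T\epsilon^6=\epsilon$.

Suppose $u_t$ has been constructed. For small $\epsilon$, the earlier instances of (10) give $\mathcal J_{T-t}(\nabla u_t)\le2$, so $\|\nabla u_t\|^2\le2/\epsilon$. Let $S=rW_t$. Let $\bar A$ be the field that equals the average $A_Q$ of $\nabla u_t$ on each $Q\in\mathcal Q_S$. The Poincaré inequality and (3) give
$$\|\nabla u_t-\bar A\|\le C\epsilon^{-1/2}/r.$$

Let $\phi_Q\in\Gamma_k$ attain the minimum in (4) that defines $g_{T-t}(A_Q)$. Then $\|\nabla\phi_Q\|^2\le1/\epsilon$. Lemma 3 provides a field $V$ and a function $\psi\in\Gamma_{W_{t+1}}$ with
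$$\|\nabla\psi-V\|\le C(\epsilon r)^{-1/2}=C\epsilon^6.$$
On each cube, $V$ has mean zero and law $[\nabla\phi_Q]$. Therefore
$$\mathcal J_{T-t-1}(\bar A+V)=\mathcal J_{T-t}(\bar A).$$
The Lipschitz bound now gives (10) for $u_{t+1}=u_t+\psi$. ∎

### B.3 Proof of Lemma 5

Dilating two measures by a factor $s\ge1$ multiplies their $\mathrm{BL}$ distance by at most $s$. We may therefore assume $\|\nabla\varphi\|\le1$.

**A mixture that works for every test function.** Let $\mathcal P$ be the set of finite convex combinations of the laws $[\nabla\psi]$ with $\psi\in\Gamma_{W_*}$. On $\mathcal L\times\mathcal P$, define
$$\Phi(g,\nu)=\int g\,d\nu-\int g(\nabla\varphi)\,dx+\epsilon\int|A|^2\,d\nu(A).$$
The set $\mathcal L$ is convex, and compact under locally uniform convergence. The set $\mathcal P$ is convex. The function $\Phi$ is affine in each variable and continuous in $g$. Under these conditions, the minimax theorem (Fan, 1953) gives $\inf_\nu\max_g\Phi=\max_g\inf_\nu\Phi$.

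By Lemmas 2 and 4, the right side is at most $C\epsilon$. So some $\nu\in\mathcal P$ satisfies
$$\mathrm{BL}(\nu,[\nabla\varphi])\le C\epsilon,\qquad\int|A|^2\,d\nu\le C.$$

**From a mixture to one function.** For $Q\in\mathcal Q_S$, draw $\psi_Q$ independently from the mixture that defines $\nu$. Put $\hat\nu=S^{-d}\sum_Q[\nabla\psi_Q]$.

Partition the ball of radius $1/\epsilon$ in $\mathbb M$ into sets $B_1,\dots,B_P$ of diameter at most $\epsilon$, with $P\le(C/\epsilon^2)^{md}$. The complement of the ball has $\nu$-measure at most $C\epsilon^2$. Each $\hat\nu(B_i)$ has mean $\nu(B_i)$ and variance at most $\nu(B_i)S^{-d}$. Hence
$$\mathbb E\,\mathrm{BL}(\hat\nu,\nu)\le C\epsilon+\sqrt{PS^{-d}}\le C\epsilon\qquad\text{for }S=P\epsilon^{-2}.$$
By Markov's inequality, some realization satisfies both $\mathrm{BL}(\hat\nu,\nu)\le C\epsilon$ and $S^{-d}\sum_Q\|\nabla\psi_Q\|^2\le C$.

Apply Lemma 3 to this realization with $r=\epsilon^{-2}$. Since $[V]=\hat\nu$, the resulting function has the required properties, with $W_{**}=r^2SW_*$. ∎

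### B.4 Proof of Theorem 3

It suffices to obtain errors $C\epsilon$ and then rescale $\epsilon$. Put $r=\epsilon^{-2}$.

One of the $r$ shells $\{r^{2i}\le|\omega|_\infty<r^{2i+2}\}$, $0\le i<r$, contributes at most $\epsilon^2$ to $\|\nabla u\|^2$. Write $u=u_{\rm lo}+u_{\rm mid}+u_{\rm hi}$ for the parts of $u$ below, in and above this shell. Put $S=r^{2i+1}$. Let $\bar A$ be the field that equals the average $A_Q$ of $\nabla u_{\rm lo}$ on each $Q\in\mathcal Q_S$. By (3) and the Poincaré inequality,
$$\|\nabla u_{\rm lo}-\bar A\|\le C/r,\qquad\|u_{\rm mid}\|\le\|\nabla u_{\rm mid}\|\le\epsilon,\qquad\|u_{\rm hi}\|\le1/(rS).$$

For each cube, define a periodic function by
$$\varphi_Q(y)=\chi_r(y)\,S\,u_{\rm hi}(x_Q+y/S),\qquad y\in\Omega.$$
Let $U(x)=(\nabla\varphi_Q)(S(x-x_Q))$ for $x\in Q$. Then
$$|U-\nabla u_{\rm hi}|\le C\big(|\nabla u_{\rm hi}|+rS|u_{\rm hi}|\big),$$
and the left side vanishes outside a set of measure $2d/r$. It follows that
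$$S^{-d}\sum_Q\|\nabla\varphi_Q\|^2=\|U\|^2\le C,\qquad\|U-\nabla u_{\rm hi}\|_1\le C\epsilon.$$

Apply Lemma 5 to each $\varphi_Q$ to obtain $\psi_Q$. Apply Lemma 3 to the $\psi_Q$ to obtain $V$ and $\psi$, and set $v=u_{\rm lo}+\psi$. Then $\|\nabla v\|\le C$ and $\|v-u\|\le C\epsilon$. The bandwidth of $v$ is at most $r^2SW_{**}$, which satisfies the stated bound because $S\le r^{2r}$.

Up to errors $C\epsilon$ in $L^1$, the field $(x,\nabla u)$ equals $(x_Q,A_Q+U)$ and the field $(x,\nabla v)$ equals $(x_Q,A_Q+V)$, where $Q$ is the cube containing $x$. Conditional on $Q$, the laws of these last two fields are at distance at most $C\epsilon(1+\|\nabla\varphi_Q\|)$. Averaging over $Q$ completes the proof. ∎

## C Error Analysis

We use three standard results.

**Lipschitz truncation** (Acerbi and Fusco, 1988; Diening et al., 2008, combined with the weak-type maximal inequality). There is $C_0=C_0(d,m)\ge1$ such that for every $u\in W_0^{1,1}(\Omega;\mathbb R^m)$ and $M>0$, some $u_M\in W_0^{1,\infty}$ satisfies
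$$|\nabla u_M|\le C_0M,\qquad|\{u_M\ne u\}|\le\frac{C_0}{M}\int_{\{|\nabla u|>M\}}|\nabla u|.$$

**Quasi-interpolation** (Scott and Zhang, 1990). There is a linear operator $I_N$ on $W^{1,1}(\Omega;\mathbb R^m)$ that maps $W_0^{1,1}$ into $X_N$ and satisfies
$$\|\nabla I_Nv\|_s\le C\|\nabla v\|_s\quad(s=1,\infty),\qquad\|\nabla(v-I_Nv)\|_1\le\frac CN\|\nabla^2v\|_1.$$

**Higher integrability** (Meyers, 1963). There are $s>2$ and $C$, depending only on $d,\lambda,\Lambda$, such that $\|E_\tau\|_s\le C$ for every microstructure $\tau$.

### C.1 Proof of Theorem 2

Let $u\in W_0^{1,p}$ satisfy $\mathcal E(u)\le\mathcal E(0)$. The growth bounds and the Poincaré inequality give $\|u\|_p+\|\nabla u\|_p\le C$ and $\mathcal E(0)-\mathcal E(u)\le C$. In particular, we may assume that $N$ is large.

**Step 1: a Lipschitz competitor.** We average over truncation levels, as in Lewis (1993). Write $f=|\nabla u|$. Up to a null set, $\{u_M\ne u\}$ contains $\{f>C_0M\}$, and its measure is at most $CM^{-p}$. For $M\ge1$, the growth bounds and Hölder's inequality give
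$$\mathcal E(u_M)-\mathcal E(u)\le CM^{p-1}\int_{\{f>M\}}f+CM^{1-p}-\lambda\int_{\{f>C_0M\}}f^p.\tag{11}$$

Let $R\ge2$ and $0<\theta\le\min\{1,(p-1)/2\}$, and put $I=\int f^p\min(f,R)^\theta$. Integrate the right side of (11) against $M^{\theta-1}\,dM$ over $[1,R]$. By Fubini's theorem, the result is at most
$$C_2I+C_2-\frac\lambda\theta\Big(\frac I{C_0}-\|f\|_p^p\Big),$$
where $C_2$ does not depend on $\theta$ or $R$. Fix $\theta\le\lambda/(C_0C_2)$. This expression is then at most $C$, while the weight has total mass $(R^\theta-1)/\theta$. So some $M\in[1,R]$ satisfies
$$\mathcal E(u_M)\le\mathcal E(u)+CR^{-\theta}.$$
Put $w=u_M/(C_0R)$. This function is $1$-Lipschitz and vanishes on $\partial\Omega$.

**Step 2: a finite element competitor.** Extend $w$ periodically, and let $v\in\Gamma_W$ be given by Theorem 3. We modify $v$ three times.

First, let $v_1=\chi_{1/\epsilon}v$. Where the cutoff differs from $1$ we have $|w|\le\epsilon$, and so
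$$|\nabla v_1-\nabla v|\le|\nabla v|+C\epsilon^{-1}|v-w|+C.$$
The right side is bounded in $L^2$, and the set in question has measure at most $2d\epsilon$. Therefore
$$\|\nabla v_1\|\le C,\qquad\|\nabla v_1-\nabla v\|_1\le C\sqrt\epsilon,\qquad\|v_1-w\|_1\le C\epsilon.$$

Second, let $v_2$ be the Lipschitz truncation of $v_1$ at level $2$. Testing the $\mathrm{BL}$ bound with $\min\{1,(|A|-1)_+\}$ gives $|\{|\nabla v|>2\}|\le\epsilon$. Hence $|\{|\nabla v_1|>2\}|\le C\epsilon$, and Cauchy–Schwarz gives
$$\int_{\{|\nabla v_1|>2\}}|\nabla v_1|\le C\sqrt\epsilon.$$
It follows that $|\nabla v_2|\le C$ and $\|\nabla v_2-\nabla v_1\|_1\le C\sqrt\epsilon$.

Third, let $w_N=I_Nv_2\in X_N$, where $N\ge W/\epsilon$. Then $|\nabla w_N|\le C$ and
$$\|\nabla w_N-\nabla v\|_1\le C\|\nabla v_2-\nabla v\|_1+CW/N\le C\sqrt\epsilon.$$
Using also the Poincaré inequality for $w_N-v_1$, we conclude that
$$\|w_N-w\|_1+\mathrm{BL}([x,\nabla w_N],[x,\nabla w])\le C\sqrt\epsilon.\tag{12}$$

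**Step 3: comparing energies.** On the set $|y|,|A|\le C$, the function $\tilde L(x,y,A)=L(x,C_0Ry,C_0RA)$ has supremum and Lipschitz constant at most $CR^{p+1}$. By (12), replacing $w_N$ with $w$ in its second argument changes the integral by at most $CR^{p+1}\sqrt\epsilon$.

Since $w$ is Lipschitz, the function $(x,A)\mapsto\tilde L(x,w(x),A)$ agrees on this set with a constant plus $CR^{p+1}$ times an element of $\mathcal L$. Using (12) again,
$$\mathcal E(C_0Rw_N)\le\mathcal E(u)+CR^{-\theta}+CR^{p+1}\sqrt\epsilon.$$
Choose $\epsilon=(\log N)^{-1/8}$ and $R=\epsilon^{-1/(4p+4)}$. For large $N$, the condition $N\ge W/\epsilon$ holds. Taking the infimum over $u$ proves the rate, with $\alpha=\theta/(32p+32)$.

**Step 4: the algorithm.** Choose $N$ so that the error bound is below half the required accuracy. Minimizers in $X_N$ satisfy $\|\nabla u\|_p\le C$, so their nodal values lie in a known box. By Assumption 1, $\mathcal E$ has a known Lipschitz constant on this box and can be evaluated to any accuracy by quadrature. Minimizing over a sufficiently fine finite grid in the box gives the answer. ∎

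### C.2 Proof of Corollary 1

Fix $\tau$, and write $E=E_\tau$ and $J=a_\tau E$. We express these fields through periodic potentials:

- each column of $E-I$ is the gradient of a function;
- each column of $J-a^*(\tau)$ is the divergence of a skew-symmetric matrix field;
- each component of $\tau-\int\tau$ is the divergence of a vector field.

Solving in Fourier series, we can choose all the potentials with gradients bounded by $C$ in $L^2$. Collect them into one map $U$. Then $Y=(E,J,\tau)$ is an affine function of $\nabla U$.

Apply Theorem 3 to $U/C$ and scale back. The same affine function now produces trigonometric polynomials $Y'=(E',J',t')$ of bandwidth $W$. They have the same means as $Y$, and $\|Y'\|\le C$. The columns of $E'$ are curl-free, and those of $J'$ are divergence-free.

Define the Lipschitz functions
$$\rho_i(E,J,t)=|J-a_iE|+|t-e_i|,\qquad\rho=\min_i\rho_i.$$
Since $\rho(Y)=0$, we have $\int\min\{1,\rho(Y')\}\le C\epsilon$. The $L^2$ bound then gives $\|\rho(Y')\|_1\le C\sqrt\epsilon$.

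For $N\ge W/\epsilon$, the field $Y'$ is within $C\epsilon$ in $L^2$ of its averages on $\mathcal Q_N$. On each cube, select a phase $i$ that minimizes $\rho_i$ at the average. The resulting microstructure $\tau'$ satisfies
$$\|J'-a_{\tau'}E'\|_1+\|t'-\tau'\|_1\le C\sqrt\epsilon.$$
In particular, $|\int\tau'-\int\tau|\le C\sqrt\epsilon$.

The mean of the inner product of a curl-free field and a divergence-free field is the inner product of their means. Hence
$$a^*(\tau)-a^*(\tau')=\int E_{\tau'}^{\mathsf T}\,(J'-a_{\tau'}E').$$
The first factor is bounded in $L^s$ for some $s>2$. The second is bounded in $L^2$ and is $O(\sqrt\epsilon)$ in $L^1$. Hölder's inequality and interpolation bound the integral by $C\epsilon^{1/2-1/s}$. Taking $\epsilon=(\log N)^{-1/8}$ gives the rate.

Finally, each of the finitely many points of $\mathcal G_N$ is computable, because the primal and dual variational principles for $a^*$ give convergent upper and lower bounds. ∎

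## D Proof of Theorem 5: The Lower Bound

On $[0,1]^2$, define
$$\Psi(a,b)=\int_0^1(s-a)_+(s-b)_+\,ds.$$
This function is symmetric and $\frac12$-Lipschitz in each variable. It satisfies $\partial_a^2\Psi=(a-b)_+$ and $\Psi(\frac12,\frac12)=\frac1{24}$.

Let $K_0=\{(a,b)\in[0,1]^2:ab=0\}\cup\{(1,1)\}$, and set
$$K=\left\{\begin{pmatrix}a&0\\0&b\\c_1&c_2\end{pmatrix}:(a,b)\in K_0,\ c_1+c_2=\Psi(a,b),\ |c_1|,|c_2|\le2\right\},\qquad A_0=\begin{pmatrix}\frac12&0\\0&\frac12\\\frac1{48}&\frac1{48}\end{pmatrix}.$$

### D.1 The Infimum Is Zero

Let $n\ge1$ and $h=1/(2n)$. Define a finite martingale in $[0,1]^2$ that starts at $(\frac12,\frac12)$ and alternates between two moves.

1. From $(s,s)$ with $s<1$, it moves to $(0,s)$ and stops, or moves to $(s+h,s)$.
2. From $(s+h,s)$, it moves to $(s+h,0)$ and stops, or moves to $(s+h,s+h)$.

It also stops at $(1,1)$, so it always ends in $K_0$.

The first move increases the mean of $\Psi$ by an amount in $[0,h^3/6]$, and the second preserves it. At every node, the conditional mean of the final value of $\Psi$ therefore exceeds its current value by an amount in $[0,h^2]$. Let $c$ be this conditional mean, shifted by a constant so that it starts at $\frac1{24}$. Then $c$ is a martingale. Both $c-\Psi$ and its increments are at most $h^2$ in absolute value.

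Start from $c_1=c_2=\frac1{48}$. Add the increments of $c$ to $c_1$ during moves of the first kind, and to $c_2$ during moves of the second kind. Along any path, $a$ and $b$ each have total variation at most $\frac32$, so
$$|c_i|\le\tfrac1{48}+\tfrac34+nh^2\le2-h^2.$$

We obtain a matrix-valued martingale that starts at $A_0$ and ends within $h^2$ of $K$. Each move changes only one column, so it takes place along a rank-one line. Finite quasiconvex functions are convex along rank-one lines (Dacorogna, 2008). Thus $f=\operatorname{dist}(\cdot,K)^p$ satisfies $Qf(A_0)\le h^{2p}$. Letting $n\to\infty$ and using (2) gives $\inf\mathcal E=0$.

### D.2 Small Energy Requires Many Scales

Let $u\in X_N$ satisfy $\mathcal E(u)\le1$, and extend it periodically. Put
$$F=A_0+\nabla u,\qquad\delta=\int\operatorname{dist}(F,K),\qquad\eta=\delta+1/N.$$
The field $F$ is piecewise constant on the mesh and $\|F\|_1\le C$. Its total variation on $\mathbb T$ is therefore at most $CN$. Choose a nearest point of $K$ to $F(x)$, and denote its entries by $a(x),b(x),c_1(x),c_2(x)$.

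Let $x$ and $z$ be independent and uniform on $\mathbb T$. Start from the square $z+[0,1)^2$ and halve all cells repeatedly, alternating between the $x_1$ and $x_2$ directions. Let $(a_j,b_j)$ be the average of $(a,b)$ over the cell containing $x$ after $j$ halvings. This is a martingale in $[0,1]^2$.

Take $J=\lceil2\log_2N\rceil$. Since $\int F=A_0$, and by the Poincaré inequality in $BV$,
$$|a_0-\tfrac12|+|b_0-\tfrac12|\le2\delta,\qquad\mathbb E\big(|a_{2J}-a|+|b_{2J}-b|\big)\le C\eta.\tag{13}$$

**Only one coordinate moves appreciably at each step.** Consider a halving in the $x_1$ direction. It splits a cell into $R=I\times[y,y+\ell']$ and $R+\ell e_1$, where $|I|=\ell\le\ell'$. The averages of $F_{22}$ on these two halves differ by
$$\frac1{\ell\ell'}\int_I\int_0^\ell\big(\partial_1u_2(s+t,y+\ell')-\partial_1u_2(s+t,y)\big)\,dt\,ds.$$
Averaged over $z$, the absolute value of this quantity is at most $2\|\partial_1u_2\|_1\le2\delta$. Replacing $F_{22}$ with $b$ adds at most $2\delta$. The increment $|b_{j+1}-b_j|$ is half the difference between the two averages of $b$, so
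$$\mathbb E|b_{j+1}-b_j|\le2\delta.\tag{14}$$
For a halving in the $x_2$ direction, the same argument gives $\mathbb E|a_{j+1}-a_j|\le2\delta$.

**The maximum must increase.** Put $M_j=\max(a_j,b_j)$. In a step of the first kind, the martingale property gives $\mathbb E[a_{j+1}b_j]=\mathbb E[a_jb_j]$. By (14), $\mathbb E[a_jb_j]$ changes by at most $2\delta$. The other steps are symmetric.

On $K_0$, the product $ab$ is the indicator of $(1,1)$. So (13) gives
$$\mathbb P(a=b=1)=\mathbb E[ab]\ge\tfrac14-CJ\eta.$$
Using (13) again,
$$\mathbb E(M_{2J}-M_0)_+^3\ge\tfrac1{32}-CJ\eta.\tag{15}$$

**The maximum can only increase slowly.** Taylor's formula and $\partial_a^2\Psi=(a-b)_+$ give, for $s,s',t\in[0,1]$,
$$\Psi(s',t)\ge\Psi(s,t)+\partial_a\Psi(s,t)(s'-s)+\tfrac16\big(\max(s',t)-\max(s,t)\big)_+^3.$$
In a step of the first kind, apply this with $(s,s',t)=(a_j,a_{j+1},b_j)$. Replacing $b_j$ with $b_{j+1}$ in $\Psi(s',t)$ and in $\max(s',t)$ costs at most $|b_{j+1}-b_j|$ in total. The linear term has mean zero. By (14), and by symmetry for the other steps,
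$$\mathbb E\Psi(a_{j+1},b_{j+1})-\mathbb E\Psi(a_j,b_j)\ge\tfrac16\mathbb E(M_{j+1}-M_j)_+^3-2\delta.$$

The third row of $F$ fixes the mean of $\Psi$:
$$\mathbb E\Psi(a,b)=\int(c_1+c_2)=\tfrac1{24}+O(\delta).$$
Together with (13), this shows that the left sides of the previous inequality sum over $0\le j<2J$ to at most $C\eta$. Hölder's inequality then gives
$$\mathbb E(M_{2J}-M_0)_+^3\le(2J)^2\sum_{j<2J}\mathbb E(M_{j+1}-M_j)_+^3\le CJ^3\eta.$$

Comparing with (15) gives $\eta\ge cJ^{-3}$. For large $N$, this implies $\delta\ge c(\log N)^{-3}$. By Jensen's inequality, $\mathcal E(u)\ge\delta^p\ge c(\log N)^{-3p}$. ∎
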